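\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}

\title{The Precision Needed to Validate\\ a Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pimentel-Alarc\'on, Boston and Nowak gave a condition on a sampling pattern under which almost every $d\times N$ matrix of rank $r$ has a unique completion, and proposed it as a way to validate the output of any completion algorithm. An algorithm matches the observations only to finitely many digits. This paper determines how many digits such a validation requires. For every fixed $r\geq2$ we construct patterns that satisfy the condition, yet on which a Gaussian matrix is essentially lost to noise of size $e^{-cd}$: no estimator does appreciably better than returning zero. We then show that this order is exact, as $O(d+\log N)$ digits suffice on all patterns that satisfy the condition. The same argument shows that $O(d^2+\log N)$ digits suffice on \emph{every} uniquely completable pattern. Finally, if the rank may grow and a few columns may have $r+2$ observed entries, the required number of digits can reach order $rd$.
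\end{abstract}

\section{Introduction}

Low-rank matrix completion (LRMC) asks for a $d\times N$ matrix of rank $r$, given some of its entries. For matrices in general position, uniqueness of the answer is governed by the pattern of observed entries. This has been studied through rigidity theory \cite{singer} and algebraic geometry \cite{kiraly,pbn,tsakiris}.

Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} showed that $(r+1)(d-r)$ columns with $r+1$ entries each determine almost every matrix, as long as their positions pass a counting test. They drew a practical conclusion: on such a pattern, a rank-$r$ matrix that agrees with the observations must be correct, whatever method produced it and whatever the coherence. This conclusion concerns exact agreement. To apply it to a computed matrix, or to measured data, one needs to know how close the agreement has to be.

Our main result is that, in the worst case, it has to be exponentially close. This holds for every fixed $r\geq 2$, for patterns that pass the test any fixed number of times over, and for the Gaussian matrices used in the experiments of \cite{pbn}. The obstruction is statistical, so it also applies to estimators that know the distribution of the matrix and have unlimited time.

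We also prove that nothing worse can happen on these patterns. This requires more than a bound on a Jacobian, because a distant rank-$r$ matrix could nearly fit the observations, and the general separation bounds of real algebraic geometry allow such a fit to be doubly exponentially accurate \cite{jpt}. We exclude this for all uniquely completable patterns, without using any description of them.

\subsection*{Organization of the Paper}
Section \ref{modelSec} contains the model and the statements, and Section \ref{implicationsSec} relates them to earlier work. The lower bound is proved in Section \ref{lowerSec} and the upper bound in Section \ref{upperSec}. The remaining proofs are in Section \ref{additionalSec}.

\section{Model and Main Results}
\label{modelSec}

Let $d>r$ and $N\geq r$. Throughout, $X=U\Theta$, where $U\in\R^{d\times r}$ and $\Theta\in\R^{r\times N}$ have independent standard Gaussian entries. A pattern $\Omega$ is a set of positions, and $X_\Omega$ lists the entries of $X$ in those positions. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. Unless we say otherwise, constants may depend on $r$.

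We call $\Omega$ \emph{uniquely completable} if almost every (a.e.) $X$ is the only real matrix of rank at most $r$ with entries $X_\Omega$. The following assumption comes from \cite{pbn}.

\begin{itemize}
\item[\textbf{A1}] Each column contains exactly $r+1$ positions of $\Omega$.
\end{itemize}

Under \textbf{A1}, a \emph{block} is a set of $d-r$ columns such that any $k\geq1$ of them are together observed on at least $k+r$ rows. This is condition (ii) of \cite{pbn}. We call $\Omega$ \emph{certified} if it satisfies \textbf{A1} and contains $r+1$ disjoint blocks. We will use three known facts; see Lemma 1, Theorem 1 and Corollaries 1 and 2 in \cite{pbn}, and Theorems 1 and 3 and Proposition 2 in \cite{tsakiris}.

\begin{itemize}
\item[\textbf{F1}] Certified patterns are uniquely completable.
\item[\textbf{F2}] If $\Omega$ consists of $r$ blocks, a.e.\ $X_\Omega$ has finitely many rank-$r$ completions.
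\item[\textbf{F3}] Let $a_i\in\R^d$ be the vector in $\ker U^\T$ that is supported on the $r+1$ observed rows of column $i$, and whose entries are the signed $r\times r$ minors of $U$ on those rows. For a.e.\ $U$, the vectors $a_i$ of a block are linearly independent.
\end{itemize}

To measure precision, define
\[
\kappa(X,\Omega)\ :=\ \sup\left\{\frac{\min\{1,\|X'-X\|\}}{\|X'_\Omega-X_\Omega\|}\ :\ \operatorname{rank}X'\leq r,\ X'\neq X\right\}.
\]
Any candidate $X'$ with residual $\varepsilon<1/\kappa$ is within $\kappa\varepsilon$ of $X$. Thus $\log\kappa$ measures the number of digits needed to validate a completion. The candidates are not required to be close to $X$, bounded or incoherent.

Our main result is the following lower bound.

\begin{framed}
\begin{theorem}
\label{lowerThm}
Let $r\geq2$, $T\geq r+1$ and $\epsilon>0$ be given. There is $c>0$ such that for all large $d$, some certified pattern $\Omega$ consisting of $T$ blocks has the following properties.
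\begin{itemize}
\item[(a)] If each entry of $X_\Omega$ is observed with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\geq e^{-cd}$, then every estimator $\hat X$ satisfies
\[
\E\|\hat X-X\|^2\ \geq\ (1-\epsilon)\,\E\|X\|^2 .
\]
\item[(b)] With probability tending to $1$ as $d\to\infty$, there is a rank-$r$ matrix $X'$ with $\|X'_\Omega-X_\Omega\|\leq e^{-cd}$ and $\|X'-X\|\geq\|X\|$.
\end{itemize}
\end{theorem}
\end{framed}

The proof is in Section \ref{lowerSec}. In words, exact observations determine all of $X$, while observations with $cd$ digits reveal almost none of it.

\begin{example}
\label{stageEg}
For $r=2$ the patterns are built from the following piece. Given a row $z$, introduce rows $g_1,g_2,v_1,v_2,z^+$, and observe $T$ columns on each of the sets
\[
\{1,2,g_1\},\quad\{1,2,g_2\},\quad\{z,g_1,v_1\},\quad\{z,g_2,v_2\},\quad\{v_1,v_2,z^+\}.
\]
An error in row $z$ reaches $z^+$ along two routes. Each route multiplies it by a random factor whose logarithm, taken of its absolute value, has mean zero. We will see that for the sum of the two factors this mean is positive.
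\end{example}

\subsection*{Upper Bounds}

The next theorem shows that the exponent in Theorem \ref{lowerThm} has the right order, and that unique completability is always effective at polynomially many digits.

\begin{framed}
\begin{theorem}
\label{upperThm}
Let $\Omega$ be uniquely completable and let $0<\delta<1$. With probability at least $1-\delta$,
\[
\log\kappa(X,\Omega)\ \leq\ C\big(m\log(2/\delta)+\log N\big),
\]
where $C$ depends only on $r$, and
\[
m=\begin{cases}
d&\text{if $\Omega$ is certified},\\
d\log d&\text{if $\Omega$ satisfies \textbf{A1}},\\
d^2&\text{in general}.
\end{cases}
\]
\end{theorem}
\end{framed}

The proof is in Section \ref{upperSec}. Together, the two theorems give the following.

\begin{corollary}
Fix $r\geq2$. Over all certified patterns with $(r+1)(d-r)$ columns, the largest median of $\log\kappa(X,\Omega)$ lies between $cd$ and $Cd$, for positive constants $c,C$ and all large $d$.
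\end{corollary}

\begin{remark}
The noise level in Theorem \ref{lowerThm}(a) is also sharp up to the constant in the exponent. Given $X_\Omega+\sigma Z$, choose $\hat X$ of rank at most $r$ whose residual is within $\sigma$ of the infimum. Then $\|\hat X-X\|\leq\kappa\sigma(2\|Z\|+1)$ whenever the right side is less than $1$.
\end{remark}

\subsection*{The Role of the Rank}

Theorem \ref{lowerThm} cannot be extended to rank one.

\begin{proposition}
\label{rankOneProp}
If $r=1$ and $\Omega$ is uniquely completable, then $\kappa(X,\Omega)\leq(2dN/\delta)^C$ with probability at least $1-\delta$.
\end{proposition}

In the other direction, a column with $r+2$ observations imposes two constraints that share a coefficient vector. It is explained in \cite{pbn} that this is the reason for assuming \textbf{A1}. A few such columns let us multiply the exponent by $r$.

\begin{theorem}
\label{rankThm}
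There is an absolute constant $c>0$ with the following property. Whenever $2\leq r\leq d/5$, there is a uniquely completable pattern with $r+2$ entries in $r-1$ of its columns, and $r+1$ entries in the others, such that $\log\kappa(X,\Omega)\geq crd$ with probability tending to $1$ as $d\to\infty$, uniformly in $r$.
\end{theorem}

That is, each of the $r(d-r)$ degrees of freedom of the column space can cost a constant number of digits.

\section{Implications}
\label{implicationsSec}

\subsection*{Validation and Coherence}
Theorem \ref{lowerThm} does not contradict \cite{pbn}, whose guarantees are for exact completions. It shows that their counting condition cannot yield a guarantee with a residual tolerance of $d^{-C}$, or even $e^{-o(d)}$. Asking for a larger constant number of blocks does not help. Neither does asking for low coherence, which Gaussian matrices have with high probability. Theorem \ref{upperThm} supplies a tolerance that does work. Since additional observations can only decrease $\kappa$, its first bound also covers patterns that contain a certified pattern of the same size.

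\subsection*{Stability}
Recovery under noise is well understood for random sampling \cite{candesplan,kmo}, and weighted error bounds are available for deterministic sampling \cite{foucart}. For sparse deterministic patterns, Cosse and Demanet \cite{cossedemanet} prove stability in rank one, and Cosse \cite{cosse} studies particular families of patterns. Proposition \ref{rankOneProp} is elementary and is included only for contrast. Krahmer and St\"oger \cite{krahmer} exhibit instabilities of polynomial size for nuclear norm minimization, whereas Theorem \ref{lowerThm} is exponential and concerns all estimators.

The closest general results that we know of are those of Breiding and Vannieuwenhoven \cite{sensitivity} and of Breiding, Gesmundo, Micha{\l}ek and Vannieuwenhoven \cite{acs}. They show that generic recovery is locally Lipschitz and express the local condition number in terms of the instance. Theorem \ref{upperThm} is global, and its bound depends only on the dimensions and the confidence level.

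\subsection*{Related Techniques}
The exponential growth behind Theorem \ref{lowerThm} is akin to that in random triangular systems \cite{viswanath} and in the boundary modes of isostatic lattices \cite{kane}. Here the coefficients are ratios of minors of a single Gaussian matrix, so they are dependent, and growth has to be arranged by the choice of pattern.

The proof of Theorem \ref{upperThm} uses stress matrices, which were brought to LRMC in \cite{singer,kiraly}. A stress of full rank implies uniqueness, but uniquely completable patterns need not have one \cite[Section 7.3]{gtt}, so we work with stresses of arbitrary rank. Lemma \ref{measureLem} is a quantitative version of Connelly's observation that equivalent generic frameworks share their stresses \cite{connelly}. Lemma \ref{keyLem} was suggested by the use of linear fibers of the Gauss map by Gortler, Healy and Thurston \cite{ght}. Bounding volumes by counting intervals on lines is a standard device; see, e.g., \cite{koiran}.

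\section{Proof of Theorem \ref{lowerThm}}
\label{lowerSec}

We start with a standard estimate that is used in all of our proofs.

\begin{lemma}
\label{polyLem}
Let $p$ be a nonzero polynomial with integer coefficients and degree at most $k$, where $k\geq1$, in independent standard Gaussians. Then $\Prob(|p|\leq s^k)\leq C\sqrt s$ for $0<s<1$, with $C$ absolute. In particular, $\log|p|$ is integrable.
\end{lemma}

\begin{proof}
Factor $p$ over $\mathbb C$ as a polynomial in its first variable, and repeat with the leading coefficient. This bounds $|p|$ from below by a product of $k$ factors. Each is $1$ or $|x-z|$, where $x$ is one of the variables and $z$ is independent of $x$. Each factor $F$ therefore has $\E F^{-1/2}\leq C$. If the product is at most $s^k$, the average of the $k$ numbers $F^{-1/2}$ is at least $s^{-1/2}$. Now apply Markov's inequality.
\end{proof}

\subsection*{Links and Chains}

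Write $u_w$ for row $w$ of $U$. We build patterns one row at a time. To \emph{attach} a new row $w$ to a set $P(w)$ of $r$ earlier rows is to add $T$ columns observed on $P(w)\cup\{w\}$. We call these columns the \emph{link} of $w$. Their observed entries are almost surely equivalent to the pair $(c_w,Y_w)$, where $Y_w\in\R^{r\times T}$ holds the entries in the rows $P(w)$, and $c_w=(c_{wv})_{v\in P(w)}$ is defined by
\begin{equation}
\label{relationEq}
u_w\ =\ c_w\,U_{P(w)}.
\end{equation}
Since $Y_w$ has rank $r$, another factor $U'$ can reproduce these entries if and only if $U'_{P(w)}$ is invertible and $u'_w=c_wU'_{P(w)}$.

Fix $r$ \emph{base} rows. A \emph{free} row is one attached to the base. The \emph{join} $v\vee v'$ is a new row attached to $v$, $v'$ and the first $r-2$ base rows. A \emph{stage} starts from a row $z$, takes two new free rows $g_1,g_2$, and forms
\[
v_1=z\vee g_1,\qquad v_2=z\vee g_2,\qquad z^+=v_1\vee v_2,
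\]
as in Example \ref{stageEg}. Suppose we move $u_z$ by $\Delta$, keeping the base, $u_{g_1}$, $u_{g_2}$ and the relations \eqref{relationEq} of the three joins. Then $u_{z^+}$ moves by $\gamma\Delta$, where
\[
\gamma\ :=\ c_{z^+v_1}c_{v_1z}+c_{z^+v_2}c_{v_2z}.
\]

\begin{lemma}
\label{gainLem}
The number $\beta:=\E\log|\gamma|$ is finite, positive and independent of $r$.
\end{lemma}

\begin{proof}
Condition on the base, and project orthogonally to its first $r-2$ vectors. The six rows of the stage become independent standard Gaussian vectors in $\R^2$, which we denote by the names of the rows. The coefficients in $\gamma$ are unchanged. Hence the law of $\gamma$ does not depend on $r$ or on the base, and the logarithms below are integrable by Lemma \ref{polyLem}.

Define $h_i\in\R^2$ by $h_i\cdot z=1$ and $h_i\cdot g_i=0$, so that $c_{v_iz}=h_i\cdot v_i$. Define $h$ by $h\cdot v_i=h_i\cdot v_i$ for $i=1,2$. Then $\gamma=h\cdot z^+$. Both $|\gamma|/\|h\|$ and $1/\|h_1\|$ are distributed as the absolute value of a standard Gaussian, so
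\[
\beta\ =\ \E\log\|h\|-\E\log\|h_1\|.
\]
Condition on $z,g_1,g_2,v_2$, and use orthonormal coordinates whose second axis is along $v_2$. Write $h_i=(x_i,y_i)$ and $v_1=(p,q)$. Solving for $h$ gives
\[
h\ =\ \big(x_1+(y_1-y_2)\,q/p,\ \ y_2\big),
\]
where $q/p$ is a standard Cauchy variable. The function $\zeta\mapsto\log|\zeta+\mathrm i|y_2||$ is harmonic in the upper half-plane, and the Cauchy density is the Poisson kernel. Averaging over $v_1$ therefore gives
\[
\E_{v_1}\log\|h\|\ =\ \tfrac12\log\Big(x_1^2+\big(|y_1-y_2|+|y_2|\big)^2\Big)\ \geq\ \log\|h_1\|.
\]
The inequality is strict when $|y_2|>|y_1|$, which has probability $1/2$ by symmetry.
\end{proof}

A \emph{chain} of length $L$ consists of a free row $z_L$, its \emph{start}, followed by stages $z_{\ell-1}=z_\ell^+$ for $\ell=L,\dots,1$. It has $5L+1$ rows, and $z_0$ is its \emph{end}. Let $\gamma_\ell$ be the factor of the stage that starts from $z_\ell$, and let $\Gamma_\ell=\gamma_1\cdots\gamma_\ell$. Given the base, the $\gamma_\ell$ with odd index are independent, and so are those with even index. By the strong law of large numbers,
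\begin{equation}
\label{growthEq}
|\Gamma_\ell|\ =\ e^{(\beta+o(1))\ell}\qquad\text{almost surely}.
\end{equation}
Here we realize the chains of all lengths inside one infinite sequence of Gaussian vectors, numbered from the end.

\subsection*{The Pattern}

A \emph{module} on a given base consists of $r$ chains of length $L$ and a number of additional free rows, which we call \emph{padding}. The pattern $\Omega$ consists of $K$ modules, where $K$ is a large even constant and $L=\lfloor d/K^2\rfloor$. The base of the first module is $\{1,\dots,r\}$. The $r$ chain ends of each module are the base of the next. We divide the remaining rows as evenly as possible among the modules as padding.

Every row but the first $r$ has one link, so $N=T(d-r)$. Taking one column from each link gives a block: the links of any $k$ rows cover those rows, and also the $r$ rows to which the earliest of them is attached. Thus $\Omega$ consists of $T$ blocks and is certified.

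Let $G_i$ be the restriction of $U$ to the base of module $i$, and let $G_{K+1}$ be its restriction to the ends of the last module. Let $s_i$ be the sign of the top left entry of $G_i$, and put
\[
\bar G_i=s_iG_i,\qquad\tau_i=s_is_{i+1}.
\]
We \emph{normalize} module $i$ by multiplying all row and column vectors that occur in it by $s_i$. This preserves its observed entries, and turns its base into $\bar G_i$ and its ends into $\tau_i\bar G_{i+1}$. The matrices $\bar G_i$, the uniform signs $\tau_i$ and all other normalized vectors are mutually independent.

We will grant the estimator the following information $\V_i$ about each normalized module:
\begin{itemize}
\item $\bar G_i$, $\bar G_{i+1}$, and the vectors of all free rows other than the starts;
\item the columns of $\Theta$ in the links of all free rows;
\item the exact pair $(c_w,Y_w)$ of every join $w$;
\item the noisy entries of each start in its own link.
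\end{itemize}
The actual observations can be generated from $\V=(\V_1,\dots,\V_K)$ and independent noise. The next lemma says that $\V_i$ leaves some doubt about $\tau_i$, however long the chains are.

\begin{lemma}
\label{signLem}
Let $\bar\tau_i=\E[\tau_i\mid\V_i]$. There are $c_0>0$ and $L_0$, depending only on $r$ and $T$, such that $\E\bar\tau_i^2\leq1-c_0$ whenever $L\geq L_0$ and $\sigma\geq e^{-\beta L/2}$.
\end{lemma}

\begin{proof}
We work in the normalized module. Let $\phi$ be the standard Gaussian density in any dimension. Given the earlier rows and links, the pair $(c_w,Y_w)$ of a join with $U_{P(w)}=M$ has density
\[
f(c,Y\mid M)\ =\ \phi(cM)\,\phi(M^{-1}Y)\,|\det M|^{1-T}.
\]
Condition on the base and on the free rows other than the starts. The start and the pairs of one chain then have joint density $\phi(u_{z_L})\prod_wf(c_w,Y_w\mid U_{P(w)})$. For fixed coefficients $c_w$, the vector $u_{z_0}$ is $\Gamma_Lu_{z_L}$ plus a constant. Using $u_{z_0}$ as a coordinate in place of $u_{z_L}$ thus multiplies the density by $|\Gamma_L|^{-r}$, a function of the coefficients alone.

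The information $\V_i$ allows two values for the $r$ ends: the true one and its negative. Let $U'=U+\Delta$ be the rows that the second value determines through the relations of the joins. In each chain,
\begin{equation}
\label{flipEq}
\Delta_{z_\ell}\ =\ -2u_{z_0}/\Gamma_\ell .
\end{equation}
By Bayes' rule, the posterior odds of the false sign against the true sign are
\[
R\ =\ \prod_{\text{chains}}\left(\frac{\phi(u'_{z_L})}{\phi(u_{z_L})}\ \prod_\theta\frac{\phi(Z_\theta-\Delta_{z_L}\theta/\sigma)}{\phi(Z_\theta)}\ \prod_w\frac{f(c_w,Y_w\mid U'_{P(w)})}{f(c_w,Y_w\mid U_{P(w)})}\right).
\]
Here $\theta$ runs over the $T$ columns in the link of the start, $\sigma Z_\theta$ is the noise in the corresponding entry, and $w$ runs over the joins of the chain. By \eqref{growthEq} and \eqref{flipEq}, the first two factors tend to $1$ in probability as $L\to\infty$, uniformly in $\sigma\geq e^{-\beta L/2}$.

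We claim that the third factor converges almost surely to a finite positive limit. Each of its terms is finite and positive. Indeed, $\det U_{P(w)}$ is a nonzero rational function of the base, the free rows other than the start, the coefficients and $u_{z_0}$. It remains nonzero after the substitution $u_{z_0}\mapsto-u_{z_0}$, and its arguments have a joint density.

Next let $Q_\ell$ be $2$ plus the sum of the norms of $U_{P(w)}$, $U_{P(w)}^{-1}$, $c_w$ and $Y_w$ over the three joins of stage $\ell$. The variables $\log Q_\ell$ are identically distributed and integrable, so $Q_\ell=e^{o(\ell)}$ almost surely. For these joins $\|U'_{P(w)}-U_{P(w)}\|\leq Q_\ell\|\Delta_{z_\ell}\|$. Once this is below $1/(2Q_\ell)$, the formula for $f$ gives
\[
\left|\log\frac{f(c_w,Y_w\mid U'_{P(w)})}{f(c_w,Y_w\mid U_{P(w)})}\right|\ \leq\ CQ_\ell^6\|\Delta_{z_\ell}\|\ =\ e^{-(\beta-o(1))\ell},
\]
with $C$ depending on $r$ and $T$. These bounds are summable, which proves the claim.

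It follows that there is $C_0$ with $\Prob(|\log R|\leq C_0)\geq1/2$ for all large $L$. Since $|\bar\tau_i|=|1-R|/(1+R)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerThm}]
Take $c=\beta/(3K^2)$, so that $e^{-cd}\geq e^{-\beta L/2}$ for large $d$. The implied constants below depend only on $r$ and $T$.

(a) Call a column \emph{padding} if it lies in the link of a padding row. Consider an entry $x$ whose row and column are both padding, one in module $i$ and the other in module $j\geq i$. Then $x=\tau_i\cdots\tau_{j-1}\,x_0$, where $x_0$ is the product of the two normalized vectors. The variable $x_0$ is determined by $\V$, is independent of all the $\bar\tau_l$, and has $\E x_0^2=r$.

Given $\bar G_1,\dots,\bar G_{K+1}$, the pairs $(\tau_l,\V_l)$ are independent, and the law of each depends only on $\bar G_l$ and $\bar G_{l+1}$. Hence $\E[x\mid\V]=\bar\tau_i\cdots\bar\tau_{j-1}\,x_0$. Since $\bar\tau_i,\bar\tau_{i+2},\dots$ are independent, Lemma \ref{signLem} gives
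\[
\E\big(\E[x\mid\V]^2\big)\ \leq\ r(1-c_0)^{(j-i)/2}.
\]
Each pair of modules accounts for $O(dN/K^2)$ such entries. The other entries number $O(dN/K)$, and each contributes at most $r$. Summing, we get $\E\|\E[X\mid\V]\|^2=O(dN/K)$. As $\E\|X\|^2=rdN$, every estimator satisfies
\[
\E\|\hat X-X\|^2\ \geq\ \E\|X\|^2-\E\|\E[X\mid\V]\|^2\ \geq\ \big(1-O(1/K)\big)\,\E\|X\|^2 .
\]
It remains to choose $K$ large in terms of $\epsilon$.

(b) Negate the ends of module $K/2$ and all row and column vectors of the later modules. Move the chains of module $K/2$ according to \eqref{flipEq}, and replace the columns of $\Theta$ in the link of each of their joins $w$ by $(U'_{P(w)})^{-1}Y_w$. Call the resulting rank-$r$ matrix $X'$.

The only observed entries that change are the $rT$ entries of the starts of module $K/2$ in their own links. By \eqref{growthEq}, $\|X'_\Omega-X_\Omega\|\leq e^{-cd}$ with probability tending to $1$. On the other hand, $X'=-X$ wherever a padding row from one half of the modules meets a padding column from the other half. These entries make up a fraction $1/2-O(1/K)$ of the matrix. By the law of large numbers, $\|X'-X\|^2\geq(2-O(1/K))\|X\|^2\geq\|X\|^2$ with probability tending to $1$.
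\end{proof}

\section{Proof of Theorem \ref{upperThm}}
\label{upperSec}

The following reduction is proved in Section \ref{additionalSec}.

\begin{lemma}
\label{reductionLem}
It suffices to prove Theorem \ref{upperThm} when $N=O(d)$ and, in the certified case, when $\Omega$ consists of exactly $r+1$ blocks.
\end{lemma}

We make these assumptions from now on. The plan is to split the observations into a minimal set, which leaves finitely many completions, and the rest, which must tell them apart. If the rest nearly fails to do so on a set of substantial measure, two completions must have nearly the same stress. We show that in that case it fails exactly, contradicting unique completability.

\subsection*{Coordinates and Stresses}

Let $G$ be the top $r\times r$ submatrix of $U$. Let $\xi\in\R^n$ list the other entries of $U$ and $\Theta$, where $n=r(d+N-r)=O(d)$. For fixed invertible $G$ we write $X=X(\xi)$. Every rank-$r$ matrix whose first $r$ rows are independent has this form for exactly one $\xi$. The other matrices of rank at most $r$ form a set of dimension less than $n$.

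Unique completability and the constant rank theorem imply that $\xi\mapsto X(\xi)_\Omega$ has generic rank $n$. So there is $B\subset\Omega$ with $|B|=n$ such that
\[
y(\xi)\ :=\ X(\xi)_B
\]
has a generically invertible Jacobian $J(\xi)$. In the certified case, by \textbf{F2}, we may and do take $B$ to consist of the first $r$ blocks and $r$ entries from each column of the last block. Since $X$ is bilinear in $U$ and $\Theta$,
\begin{equation}
\label{quadraticEq}
\|y(\xi+z)-y(\xi)-J(\xi)z\|\leq\tfrac12\|z\|^2,\qquad\|J(\xi+z)-J(\xi)\|_2\leq\|z\|.
\end{equation}

Let $\alpha=(\alpha_e)_{e\in\Omega\setminus B}$ be auxiliary independent standard Gaussians, and put
\[
t(\xi)\ :=\ \sum_{e\in\Omega\setminus B}\alpha_eX(\xi)_e .
\]
When $J(\xi)$ is invertible, the \emph{stress} $W(\xi)$ is the unique $d\times N$ matrix $W$ that is supported on $\Omega$, equals $\alpha$ on $\Omega\setminus B$, and makes $\xi$ a critical point of $\zeta\mapsto\langle W,X(\zeta)\rangle$. Explicitly,
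\begin{equation}
\label{stressEq}
\nabla t(\xi)+J(\xi)^\T W(\xi)_B\ =\ 0 .
\end{equation}
Thus $-W_B$ is the gradient of $t$ in the local coordinates $y$.

For any matrix $W$, let $H(W)$ be the Hessian of the quadratic function $\langle W,X(\cdot)\rangle$. It is linear in $W$. Its nonzero singular values are those of $\underline W$, each repeated $2r$ times, where underlining deletes the first $r$ rows. Let $\rho$ be the largest rank of $H(W(\xi))$ over all $(G,\xi,\alpha)$ with $J$ invertible. This rank is attained almost surely.

Put $\Lambda=(2/\delta)^{Cm}$. We take $C$ large enough that $\Lambda$ exceeds each of the finitely many quantities of size $(2/\delta)^{O(d)}$ met below. Call $(G,\xi,\alpha)$ \emph{good} if
\begin{itemize}
\item $\|(U,\Theta)\|$, $\|\alpha\|$, $\|J(\xi)^{-1}\|_2$ and $|\det J(\xi)|^{-1}$ are at most $\Lambda$;
\item $\|y(\xi)\|^2\leq10rn/\delta$;
\item $H(W(\xi))$ has $\rho$ singular values that are at least $1/\Lambda$.
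\end{itemize}

\begin{lemma}
\label{goodLem}
The triple $(G,\xi,\alpha)$ is good with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Each of the boundedly many estimates below is taken to fail with probability at most a small multiple of $\delta$. The bounds on $\|(U,\Theta)\|$, $\|\alpha\|$ and $\|y\|$ follow from Markov's inequality. For a $k\times k$ matrix $F$, the inequality of arithmetic and geometric means gives
\begin{equation}
\label{detEq}
\max\left\{|\det F|,\ \frac{|\det F|}{\sigma_{\min}(F)}\right\}\ \leq\ \big(1+\|F\|^2/k\big)^{k/2}.
\end{equation}
Suppose that $k=O(d)$, that the entries of $F$ are integer polynomials of bounded degree, that $\det F\not\equiv0$, and that $\E\|F\|^2=O(k)$. Then \eqref{detEq}, Lemma \ref{polyLem} and Markov's inequality give
\begin{equation}
\label{sparseEq}
|\det F|,\quad|\det F|^{-1},\quad\|F^{-1}\|_2\ \leq\ (2/\delta)^{O(d)}.
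\end{equation}
This applies to $J$, whose rows have at most $2r$ nonzero entries. It remains to bound the least nonzero singular value of $\underline W$.

\emph{General case.} By \eqref{stressEq}, the entries of $(\det J)W$ are integer polynomials of degree $O(d)$ in $(G,\xi,\alpha)$, and the norm of this matrix is at most $(2/\delta)^{O(d)}$. Take a largest square submatrix of $(\det J)\underline W$ whose determinant is not identically zero. That determinant has degree $O(d^2)$, so Lemma \ref{polyLem} and \eqref{detEq} give the lower bound $(\delta/2)^{O(d^2)}$.

\emph{Under \textbf{A1}.} Criticality with respect to $\Theta$ says that $U^\T W=0$. Hence column $i$ of $W$ is $\lambda_ia_i$ for a scalar $\lambda_i$, with $a_i$ as in \textbf{F3}. Form the matrix of those $\underline a_i$ for which $\lambda_i\not\equiv0$, and let $F$ be a largest generically invertible square submatrix. Then \eqref{sparseEq} applies to $F$. The singular value we need is at least $\sigma_{\min}(F)\min_i|\lambda_i|$, where $i$ runs over the columns of $F$. Apply Lemma \ref{polyLem} to one nonzero entry in each of these columns of $(\det J)W$. A union bound gives $\min_i|\lambda_i|\geq(\delta/d)^{O(d)}$, which is enough for $m=d\log d$.

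\emph{Certified case.} Deleting the first $r$ coordinates is injective on $\ker U^\T$. By \textbf{F3} we may therefore take $F$ to consist of the $\underline a_i$ of the last block. Each of these columns of $W$ contains an entry $\alpha_e$. So $|\lambda_i|\geq|\alpha_e|/\|a_i\|\geq(\delta/d)^{O(1)}$ for all of them, which is enough for $m=d$.
\end{proof}

\subsection*{Nearly Equal Stresses}

The next lemma turns an approximate equality into an exact one. It needs no bound on the second completion.

\begin{lemma}
\label{keyLem}
Let $(G,\xi,\alpha)$ be good. Suppose that $y(\xi')=y(\xi)$, that $J(\xi')$ is invertible, and that $\|W(\xi')-W(\xi)\|\leq1/(4\Lambda^3)$. Then $t(\xi')=t(\xi)$.
\end{lemma}

The idea is that the critical points of $\langle W(\xi'),X(\cdot)\rangle$ form an affine space that passes close to $\xi$, and that Newton's method for the equation $y(\cdot)=y(\xi)$ cannot leave this space.

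\begin{proof}
Write $W'=W(\xi')$, $H'=H(W')$ and $q=\langle W',X(\cdot)\rangle$. By perturbation, $H'$ has $\rho$ singular values that are at least $1/(2\Lambda)$. By maximality of $\rho$, its other singular values are zero. The critical points of $q$ form the affine space $\mathcal L=\xi'+\ker H'$, on which $q$ is constant.

Let $\zeta$ be the point of $\mathcal L$ nearest to $\xi$. Then $\xi-\zeta\perp\ker H'$, and
\[
H'(\xi-\zeta)\ =\ \nabla q(\xi)\ =\ J(\xi)^\T\big(W'-W(\xi)\big)_B .
\]
Since $\|J(\xi)\|_2\leq\Lambda$, we get $\|\xi-\zeta\|\leq1/(2\Lambda)$. By \eqref{quadraticEq}, $J(\zeta)$ is invertible with $\|J(\zeta)^{-1}\|_2\leq2\Lambda$. As $\zeta$ is critical for $q$, it follows that $W(\zeta)=W'$. Moreover, the Newton step
\[
\zeta^+\ :=\ \zeta+J(\zeta)^{-1}\big(y(\xi)-y(\zeta)\big)
\]
satisfies
\begin{equation}
\label{newtonEq}
\|\zeta^+-\xi\|\ \leq\ \Lambda\|\zeta-\xi\|^2\ \leq\ \tfrac12\|\zeta-\xi\|.
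\end{equation}

We claim that $\zeta^+\in\mathcal L$. Take any $v\in\R^n$, and let $\dot W$ be the derivative of $W(\zeta+sv)$ at $s=0$. It is supported on $B$. Differentiating \eqref{stressEq} gives
\begin{equation}
\label{derivativeEq}
H'v+J(\zeta)^\T\dot W_B\ =\ 0 .
\end{equation}
The symmetric matrices $H(W(\zeta+sv))$ have rank at most $\rho=\operatorname{rank}H'$. So their Schur complements on $\ker H'$ vanish for small $s$. To first order in $s$, this says that $w^\T H(\dot W)w=0$ for all $w\in\ker H'$. Take $w=\xi'-\zeta$. Using $y(\xi)=y(\xi')$, the exact Taylor expansion of the quadratic map $y$, and \eqref{derivativeEq} twice, we find
\begin{align*}
v^\T H'(\zeta^+-\zeta)\ &=\ -\big\langle\dot W_B,\ y(\xi')-y(\zeta)\big\rangle\\
&=\ -\big\langle\dot W_B,\ J(\zeta)w\big\rangle-\tfrac12w^\T H(\dot W)w\ =\ v^\T H'w\ =\ 0 .
\end{align*}
Since $v$ was arbitrary, $\zeta^+-\zeta\in\ker H'$, which proves the claim.

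Now \eqref{newtonEq} and the choice of $\zeta$ force $\zeta=\xi$. Thus $q(\xi)=q(\xi')$. As $q=t+\langle W'_B,y\rangle$ and $y(\xi)=y(\xi')$, we conclude that $t(\xi)=t(\xi')$.
\end{proof}

\subsection*{The Measure of Near Coincidences}

For fixed $G$, let $\B$ be the set of $\xi$ for which some $X'\neq X(\xi)$ of rank at most $r$ satisfies
\[
X'_B=y(\xi)\qquad\text{and}\qquad\|X'_\Omega-X(\xi)_\Omega\|\leq\Lambda^{-9}.
\]

\begin{lemma}
\label{measureLem}
The probability that $\xi$ lies in $\B+[-\Lambda^{-3},\Lambda^{-3}]^n$ is at most $3\delta$.
\end{lemma}

\begin{proof}
We first show that $\Prob(\xi\in\B)\leq2\delta$. The vector $y(\xi)$ has a density. So almost surely it is not a critical value of $y$, by Sard's theorem, and it does not come from a matrix of rank at most $r$ whose first $r$ rows are dependent. Then there are finitely many $X'$ of rank at most $r$ with $X'_B=y(\xi)$, and each is $X(\xi')$ with $J(\xi')$ invertible. By unique completability, almost surely each one other than $X(\xi)$ differs from it on $\Omega\setminus B$. Hence $t(\xi')\neq t(\xi)$ for a.e.\ $\alpha$.

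Suppose in addition that the triple is good and $\xi\in\B$. By Lemma \ref{keyLem}, there are $\xi'$ and $b\in B$ with
\begin{equation}
\label{transverseEq}
y(\xi')=y(\xi),\qquad|t(\xi')-t(\xi)|\leq\Lambda^{-8},\qquad|W(\xi')_b-W(\xi)_b|\geq\Lambda^{-4}.
\end{equation}
Fix $G$, $\alpha$ and $b$. The pairs $(\xi,\xi')$ with $y(\xi)=y(\xi')$ and invertible Jacobians form a manifold with local coordinates $y$. On it, the function $g=t(\xi')-t(\xi)$ satisfies $\partial g/\partial y_b=W(\xi)_b-W(\xi')_b$. Let $\mathcal S$ be the part of this manifold where the triple is good and \eqref{transverseEq} holds.

Let $y_{-b}$ be $y$ without its coordinate $b$. On $\mathcal S$, the map $(y_{-b},g)$ has Jacobian at least $\Lambda^{-4}$ in absolute value. Its image lies in the product of a ball of radius $\sqrt{10rn/\delta}$ in $\R^{n-1}$, whose volume is at most $\Lambda$, and an interval of length $2\Lambda^{-8}$. Each value is taken at most $4^n$ times by B\'ezout's theorem, because the preimages are nonsingular solutions of $2n$ equations of degree at most two in $(\xi,\xi')$. By the area formula, the volume of $\mathcal S$ in the coordinates $y$ is at most $2\cdot4^n\Lambda^{-3}$.

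The density of $\xi$ is at most $1$, and $|\det J(\xi)|\geq1/\Lambda$ on $\mathcal S$. So the set of $\xi$ that occur in $\mathcal S$ has probability at most $2\cdot4^n\Lambda^{-2}$. Summing over $b$ and using Lemma \ref{goodLem} gives $\Prob(\xi\in\B)\leq2\delta$.

We now thicken $\B$ by $[-\Lambda^{-3},\Lambda^{-3}]$ in one coordinate at a time. Write $X'=U'\Theta'$, and turn inequalities into equations with slack variables. This shows that the intersection of any intermediate set with a line is the projection of a real algebraic set, defined by equations of bounded degree in $O(n)$ variables. A real algebraic set in $\R^l$ defined by equations of degree at most $k$ has at most $k(2k-1)^{l-1}$ connected components \cite{milnor}. The intersection therefore consists of at most $2^{O(n)}\leq\Lambda$ intervals. By Fubini's theorem each step adds at most $2\Lambda^{-2}$ to the probability, and the $n$ steps together add at most $\delta$.
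\end{proof}

\begin{proof}[Proof of Theorem \ref{upperThm}]
With probability at least $1-4\delta$, the triple is good and $\xi$ lies outside the set in Lemma \ref{measureLem}. We show that then $\kappa\leq\Lambda^{12}$.

Let $X'$ have rank at most $r$, and let $\varepsilon=\|X'_\Omega-X_\Omega\|$. We may assume that $\varepsilon\leq\Lambda^{-12}$. By \eqref{quadraticEq}, the map
\[
z\ \mapsto\ z+J(\xi)^{-1}\big(X'_B-y(\xi+z)\big)
\]
is a contraction of the ball $\|z\|\leq2\Lambda\varepsilon$. Its fixed point gives $\xi''=\xi+z$ with $y(\xi'')=X'_B$ and $\|X(\xi'')-X\|\leq3\Lambda^2\varepsilon$. In particular,
\[
\|\xi''-\xi\|\leq\Lambda^{-3}\qquad\text{and}\qquad\|X'_\Omega-X(\xi'')_\Omega\|\leq\Lambda^{-9}.
\]
The first inequality shows that $\xi''\notin\B$. The second then forces $X'=X(\xi'')$, and so $\|X'-X\|\leq3\Lambda^2\varepsilon$. Replacing $\delta$ by $\delta/4$ finishes the proof.
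\end{proof}

\section{Additional Proofs}
\label{additionalSec}

\begin{proof}[Proof of Lemma \ref{reductionLem}]
We first find a set $I$ of at least $r$ and at most $O(d)$ columns on which the pattern is uniquely completable. In the certified case, take $r+1$ blocks and use \textbf{F1}.

In general, every column has at least $r$ observed entries. Mark $r$ of them. For a set $I$ of columns, let $\mathbb F_I$ be the field generated by all marked entries and by the observed entries in $I$. It is a subfield of the function field $\mathbb F$ over $\mathbb Q$ of the variety of matrices of rank at most $r$. The transcendence degree of $\mathbb F_\emptyset$ is $rN$. That of $\mathbb F$ is $rN+r(d-r)$, and it is attained when $I$ contains all columns. So some $I$ with $r\leq|I|\leq rd$ makes $[\mathbb F:\mathbb F_I]$ finite.

Suppose that the entries of $U$ and $\Theta$ are algebraically independent over $\mathbb Q$, as they are almost surely. By transcendence degree, every completion of the submatrix $X_I$ is generic. It therefore extends in exactly one way to a rank-$r$ matrix with the given marked entries. Thus $[\mathbb F:\mathbb F_I]$ is the number of complex completions of $X_I$, which is at most $2^{O(d)}$ by B\'ezout's theorem.

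Adding a column that enlarges $\mathbb F_I$ at least halves this degree. After $O(d)$ additions, $\mathbb F_I$ contains all observed entries. Every real completion of $X_I$ then extends to a real completion of $X_\Omega$, so the pattern on $I$ is uniquely completable.

Let $\kappa_I\geq1$ be the value of $\kappa$ for this submatrix, and let $V$ consist of $r$ columns of $X_I$. A column $x$ of $X$ with $r$ observed rows $\upsilon$ satisfies $x=VV_\upsilon^{-1}x_\upsilon$. Choose one such $\upsilon$ for each column. By Lemma \ref{polyLem} and a union bound, with probability at least $1-\delta/2$ all the norms $\|V\|$, $\|V_\upsilon^{-1}\|$ and $\|x_\upsilon\|$ are at most $R=(2dN/\delta)^{C}$.

If $X'$ has rank at most $r$ and residual $\varepsilon\leq1/(2R\kappa_I)$, its corresponding columns $V'$ satisfy $\|V'-V\|\leq\kappa_I\varepsilon$. Then $V'_\upsilon$ is invertible and $x'=V'(V'_\upsilon)^{-1}x'_\upsilon$, so $\|x'-x\|\leq CR^4\kappa_I\varepsilon$. Hence $\kappa\leq C\sqrt N R^4\kappa_I$, and the bound for $\kappa_I$ implies the bound for $\kappa$.
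\end{proof}

\begin{proof}[Proof of Proposition \ref{rankOneProp}]
The bipartite graph of $\Omega$ is connected, since otherwise one component could be rescaled. With probability at least $1-\delta$, all entries of $X$ lie between $1/R$ and $R$ in absolute value, where $R=(2dN/\delta)^C$. Let $X'$ have rank at most one and residual $\varepsilon\leq1/(4R(d+N))$. Its observed entries have relative error at most $R\varepsilon$. Each of its entries is obtained by alternately multiplying and dividing fewer than $d+N$ observed entries along a path. So each entry has error at most $C(d+N)R^2\varepsilon$.
\end{proof}

The last proof sends an error through a single chain $r$ times, once in each coordinate.

\begin{proof}[Proof of Theorem \ref{rankThm}]
We use the notation of Section \ref{lowerSec}, with base $\{1,\dots,r\}$ and $r$ columns per link. Take one chain of length $L=\lfloor(d-4r)/5\rfloor$, and delete the link of its start $z_L$. For $j=1,\dots,r-1$, add a row $w_j$, together with $r-1$ columns observed on the base and $w_j$. Add also the joins $p_j=z_L\vee w_j$ and $q_j=z_0\vee w_j$. This uses $5L+4r-2$ rows, and we make the others free.

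Finally, add $r$ columns, with coefficient vectors $\theta_1,\dots,\theta_r$. Column $j$ is observed on the base, on $p_j$ if $j<r$, on $q_{j-1}$ if $j>1$, and on $z_L$ if $j=r$. The first of these has $r+1$ entries and the others have $r+2$.

Any completion has independent base rows, so it can be written as $(U+\Delta)\Theta'$ with $\Delta=0$ on the base. Columns observed on the whole base then keep their coefficient vectors. The links force $\Delta=0$ on the rows attached to the base, and $\Delta_{z_0}=\Gamma_L\Delta_{z_L}$. Also, $\Delta_{w_j}=\mu_j\nu_j$ for a scalar $\mu_j$, where the unit row vector $\nu_j$ annihilates the coefficient vectors of the $r-1$ columns added with $w_j$. Put $x_j=\Delta_{z_0}\theta_j$. The entry of $p_j$ in column $j$ and that of $q_j$ in column $j+1$ impose
\[
c_{p_jz_L}\Gamma_L^{-1}x_j+c_{p_jw_j}\mu_j\,\nu_j\theta_j=0,\qquad
c_{q_jz_0}x_{j+1}+c_{q_jw_j}\mu_j\,\nu_j\theta_{j+1}=0 .
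\]
Eliminating $\mu_j$, we obtain
\[
x_{j+1}=\frac{\eta_j}{\Gamma_L}\,x_j,\qquad\text{where}\qquad
\eta_j=\frac{c_{p_jz_L}\,c_{q_jw_j}}{c_{p_jw_j}\,c_{q_jz_0}}\cdot\frac{\nu_j\theta_{j+1}}{\nu_j\theta_j}.
\]
The one remaining observation, that of $z_L$ in column $r$, imposes $x_r/\Gamma_L=0$. Almost surely this forces all $x_j$ to vanish, and hence $\Delta=0$ and $\Theta'=\Theta$. So the pattern is uniquely completable.

Now drop that last constraint and take $x_1\neq0$ small. The other equations determine $\Delta$, and we choose $\Theta'$ to reproduce the links. The resulting matrix differs from $X$ by $x_1$ in row $z_0$ of column $1$. It matches all observations but one, where it is off by $x_1\Gamma_L^{-r}\prod_j\eta_j$. Therefore
\[
\log\kappa\ \geq\ r\log|\Gamma_L|-\sum_{j<r}\log|\eta_j|.
\]
The law of $\Gamma_L$ does not depend on $r$, and $L\geq d/25-1$. By \eqref{growthEq}, the first term is at least $\beta rd/30$ with probability tending to $1$. Each $\eta_j$ is a product of five standard Cauchy variables, not necessarily independent, so $\E|\log|\eta_j||$ is bounded by an absolute constant. By Markov's inequality, the sum is at most $r\sqrt d$ with probability $1-O(d^{-1/2})$.
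\end{proof}

\section{Conclusions}

For fixed $r\geq2$, validating a completion on the patterns of \cite{pbn} takes order $d$ digits in the worst case. With fewer digits, even a Gaussian matrix can be almost entirely unrecoverable. Polynomially many digits suffice on every uniquely completable pattern.

Several questions remain. At fixed rank, we do not know whether the bounds $d\log d$ and $d^2$ in Theorem \ref{upperThm} can be lowered to $d$. We have not tracked the dependence of the upper bounds on $r$, and we do not know whether the order $rd$ in Theorem \ref{rankThm} can occur under \textbf{A1}. Our lower bounds use designed patterns, and they leave open the precision needed on uniformly random patterns with $r+1$ entries per column.

\end{document}
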